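# Enforceable Goals for Periodic Synchronisation by Sequential Distributed Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sequential distributed model predictive control (MPC) scheme of Köhler, Müller and Allgöwer, in which agents negotiate artificial periodic references through a shift-invariant cost. If this cost is convex, it has a minimiser at which all outputs stand still. We ask which motions a non-convex cost can enforce. The agents satisfy standard tracking assumptions, share a compact convex semialgebraic set of references, and must synchronise on some trajectory in a given open, shift-invariant set. One continuously differentiable semialgebraic cost is to serve on all edges of all connected networks. We show that success from every feasible closed-loop state is possible if and only if the set contains a constant trajectory. We then let the agents choose at random among nearly optimal references. For references with at least seven real components, almost sure success to any prescribed accuracy is possible if and only if some loop that carries a trajectory through its time shifts can be contracted within the set. Without such a loop, every cost fails robustly on some network. We evaluate this criterion for patrolling and for encircling an obstacle.

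**Keywords:** Predictive control, distributed MPC, periodic references, synchronisation, topological obstructions

## 1. Introduction

Many cooperative tasks ask for motion rather than rest: vehicles should patrol a number of sites or circle an obstacle, and do so in step. Distributed MPC suits such tasks because it accounts for nonlinear dynamics and constraints. Artificial references, introduced by Limon et al. (2008) and extended to periodic trajectories by Limon et al. (2016), allow the agents to negotiate the motion themselves. Sequential schemes of this kind were proposed for equilibria in (Köhler et al., 2022) and for periodic trajectories in (Köhler et al., 2023). In the latter, which is our starting point, the agents take turns to reduce a cooperation cost. This cost is a sum over the edges of the communication graph, convex, and invariant under time shifts.

The last two properties have a simple consequence. The average of the time shifts of a minimiser is again a minimiser, and it is constant. Hence, the scheme permits periodic motion, but cannot demand it. Köhler et al. (2025) admit non-convex shift-invariant costs, under additional conditions, in a scheme based on one joint optimisation problem. Han et al. (2026) combine MPC with a consensus protocol for periodic references. To our knowledge, it has not been asked for which goals a suitable cost exists.

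The closest results concern synchronisation on a given manifold. Twisted states on rings obstruct synchronisation on the circle (Wiley et al., 2006), also under greedy updates (Ahmed and Tirkkonen, 2014). Markdahl (2021) extends this obstruction to the geodesic and chordal costs on closed manifolds that are not simply connected. On the other hand, the chordal cost has no spurious local minima on any connected graph for spheres of dimension at least two (Markdahl et al., 2018) and for simply connected real Stiefel manifolds (McRae and Boumal, 2024). On the circle, the obstruction can be avoided by tuning the cost to the number of agents or by leaving the class of descent methods (Sarlette and Sepulchre, 2009). We allow neither.

In our problem, no manifold is given. The references range over a convex set, and both the cost and the set on which the agents synchronise may be designed. Without shift invariance there would be no obstruction, since one could penalise the distance to a single trajectory. We determine the obstructions that this symmetry creates, for open synchronisation goals and a network-independent, continuously differentiable, semialgebraic edge cost.

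- Success from every feasible state is possible exactly if the goal contains a constant trajectory (Theorem 1).
- For $p$ outputs and period $T$ with $pT\ge7$, almost sure success to any prescribed accuracy, under a slightly randomised choice of references, is possible exactly if the goal contains a *contractible phase loop* (Theorem 2).

The main step is the construction of the cost in the second result. The known results for spheres do not suffice, because some of these goals contain no shift-invariant sphere of dimension two or more (Remark 4). We use instead a three-sphere with $T$ holes, and give an explicit symmetric cost with which no network gets caught on the holes.

### 1.1 Notation

The Euclidean norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. A map is *equivariant* if it intertwines the cyclic symmetries of its domain and range. A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities, and a function is semialgebraic if its graph is. We use the following facts (Bochnak et al., 1998). Sets defined from semialgebraic data by quantifiers are semialgebraic. A semialgebraic set has finitely many connected components. Any two points of a component are joined within it by a path of finite length that is $C^1$ outside finitely many points.

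## 2. Multi-agent system

A *network* is a connected undirected graph $(\mathcal V,\mathcal E)$ with $\mathcal V=\{1,\dots,m\}$, $m\ge2$, and an agent

$$x_i(t+1)=f_i(x_i(t),u_i(t)),\qquad y_i(t)=h_i(x_i(t),u_i(t))\in\mathbb R^p \tag{1}$$

at each vertex. The agents may be heterogeneous and are subject to individual state and input constraints. The neighbours of agent $i$ form the set $\mathcal N_i$.

Fix a period $T\ge2$. A *reference* is a periodic output trajectory $z=(z(0),\dots,z(T-1))\in\mathbb R^{pT}$. The shift $(\sigma z)(\tau)=z(\tau+1 \bmod T)$ is an orthogonal map, and its fixed points are the constant trajectories.

**Assumption 1.** All agents have the same set $\mathcal Y_T\subset\mathbb R^{pT}$ of admissible references. It is compact, convex and semialgebraic, and $\sigma\mathcal Y_T=\mathcal Y_T$.

A *goal* is a non-empty open set $\Omega\subset\mathbb R^{pT}$ with $\sigma\Omega=\Omega\subset\mathcal Y_T$. The agents should agree on some trajectory in $\Omega$ and follow it.

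## 3. Distributed MPC scheme

Let $W_i(x,z)\in[0,\infty]$ be the optimal value of agent $i$'s tracking MPC problem with state $x$ and fixed reference $z$, where $\infty$ means infeasibility. Let $x^+$ be the successor of $x$ under the first optimal input. Let $\chi_i(z)$ be the first state of the periodic state trajectory belonging to $z$.

**Assumption 2.** The map $\chi_i$ is Lipschitz on $\mathcal Y_T$. There exist $Q_i\succ0$ and $c_i,\epsilon_i,\bar W_i>0$ such that, with $e=(x-\chi_i(z))^\top Q_i(x-\chi_i(z))$,

1. $W_i(x,z)\le c_ie$ if $e\le\epsilon_i$;
2. $e\le W_i(x,z)\le\bar W_i$ and $W_i(x^+,\sigma z)\le W_i(x,z)-e$ if $W_i(x,z)<\infty$.

These are the usual consequences of compact constraints and stabilising terminal ingredients, as in (Köhler et al., 2023, Assms. 1–3). Assumptions 1 and 2 hold throughout. Where $W_i$ is finite, it is at most $\max\{c_i,\bar W_i/\epsilon_i\}e$. Hence, each network has constants $\lambda\in(0,1)$ and $L,\rho>0$ with

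$$W_i(x^+,\sigma z)\le\lambda W_i(x,z), \tag{2}$$

$$W_i(x,z')\le L\big(W_i(x,z)+\|z'-z\|^2\big)\quad\text{if } W_i(x,z)+\|z'-z\|^2\le\rho. \tag{3}$$

We drop convexity of the cooperation cost. Since agents may join or leave, we use the same cost on every edge.

**Definition 1.** An *edge cost* for $\Omega$ is a continuously differentiable semialgebraic function $c:\mathcal Y_T^2\to\mathbb R_{\ge0}$ with

$$c(z,z')=c(z',z)=c(\sigma z,\sigma z')$$

whose zero set is $\{(z,z)\mid z\in\mathcal M\}$ for some non-empty $\mathcal M\subset\Omega$. The cooperation cost of a network is

$$V^{\mathrm c}(z_1,\dots,z_m)=\sum_{\{i,j\}\in\mathcal E}c(z_i,z_j).$$

The set $\mathcal M$ is then compact, semialgebraic and shift-invariant. The closed-loop state $(x,z)$ comprises the states and stored references of all agents, and $\sigma$ acts on $z$ componentwise. The state is *feasible* if all $W_i(x_i,z_i)$ are finite.

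**Algorithm 1.** Fix weights $\delta_i>0$ and a tolerance $\varepsilon\ge0$. Given a feasible state $(x(t),z(t))$:

1. Each agent applies the first optimal input for tracking $z_i(t)$.
2. In the order $i=1,\dots,m$, agent $i$ selects and communicates a reference $z_i(t+1)\in\mathcal Y_T$ at which
$$J_i(\zeta)=W_i(x_i(t+1),\zeta)+\sum_{j\in\mathcal N_i}c(\zeta,\bar z_j)+\delta_i\|\zeta-\sigma z_i(t)\|^2 \tag{4}$$
exceeds its minimum over $\mathcal Y_T$ by at most $\varepsilon$. Here, $\bar z_j=z_j(t+1)$ for $j<i$ and $\bar z_j=\sigma z_j(t)$ for $j>i$.

We suppose that minima are attained and fix measurable selections of minimisers. Feasibility is recursive by (2). For $\varepsilon=0$, this is the iteration of (Köhler et al., 2023, Alg. 1) with the inputs minimised out.

For $\varepsilon>0$, one way to carry out Step 2 is the *random rule*. Independently and with probability $1/3$ each, the agent proposes the minimiser, the shifted reference $\sigma z_i(t)$, or a uniformly distributed point of $\mathcal Y_T$. It accepts the proposal if this is within the tolerance, and takes the minimiser otherwise.

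We measure progress by

$$E(t)=V^{\mathrm c}(z(t))+W(t),\qquad W(t)=\sum_{i\in\mathcal V}W_i(x_i(t),z_i(t)).$$

If $E$ is small, all references are close to one trajectory in $\mathcal M$, and all agents are close to their references.

**Definition 2.** An edge cost

1. *succeeds globally* if, for $\varepsilon=0$, $E(t)\to0$ on every network and from every feasible state;
2. *succeeds almost surely* if for every network and $\eta>0$ there is $\bar\varepsilon>0$ such that, under the random rule with any $\varepsilon\in(0,\bar\varepsilon]$ and from every feasible state, with probability one $E(t)\le\eta$ for all large $t$;
3. has a *trap* on a network if $V^{\mathrm c}$ is bounded away from zero on a non-empty set of feasible states that is positively invariant for all sufficiently small $\varepsilon\ge0$, however the references are selected.

A trap excludes both kinds of success.

**Remark 1.** We consider all feasible stored references because agents that have been running separately meet with unrelated phases. The failures below include states with zero tracking cost. Their references are therefore optimal in the decentralised initialisation of Köhler et al. (2023).

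## 4. Analysis of the closed loop

We start with the descent properties of Algorithm 1. Let

$$z^i=(z_1(t+1),\dots,z_i(t+1),\sigma z_{i+1}(t),\dots,\sigma z_m(t))$$

and $E^i=V^{\mathrm c}(z^i)+\sum_jW_j(x_j(t+1),z^i_j)$, so that $E^m=E(t+1)$. Shift invariance, (2) and the candidate $\sigma z_i(t)$ in (4) give

$$E^0\le E(t)-(1-\lambda)W(t),\qquad E^i\le E^{i-1}-\delta_i\|z_i(t+1)-\sigma z_i(t)\|^2+\varepsilon. \tag{5}$$

The term $\varepsilon$ can be omitted if agent $i$ takes the minimiser.

Call $z\in\mathcal Y_T^m$ *stationary* if $\langle\nabla V^{\mathrm c}(z),z'-z\rangle\ge0$ for all $z'\in\mathcal Y_T^m$. In this case, $V^{\mathrm c}(z)$ is a *stationary value*.

**Lemma 1.** Fix an edge cost and a network.

1. There are finitely many stationary values.
2. For a compact interval $I$ without stationary values there is $\kappa>0$ such that $\varepsilon\le\kappa$ and $E(t)\in I$ imply $E(t+1)\le E(t)-\kappa$.
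3. If $\ell>0$ is not a stationary value, then $\{E\le\ell\}$ is positively invariant for all sufficiently small $\varepsilon$.

**Proof.** The stationary set is semialgebraic. Along a $C^1$ path $z(s)$ in it, the function $s'\mapsto\langle\nabla V^{\mathrm c}(z(s)),z(s')-z(s)\rangle$ is minimal at $s'=s$. Thus, $V^{\mathrm c}$ has zero derivative along the path, and it is constant on each of the finitely many components.

If the second claim fails, there is a sequence of steps with $\varepsilon\le1/n$, $E(t)\in I$ and $E(t+1)>E(t)-1/n$. By (5), $W(t)\to0$ and $z(t+1)-\sigma z(t)\to0$ as $n\to\infty$. Along a subsequence, $\sigma z(t)\to a$ with $V^{\mathrm c}(a)\in I$. Since $a$ is not stationary and $\mathcal Y_T$ is convex, there are $i$ and $\zeta\in\mathcal Y_T$ with $\|\zeta-a_i\|^2<\rho$ and

$$\sum_{j\in\mathcal N_i}c(\zeta,a_j)+(L+\delta_i)\|\zeta-a_i\|^2<\sum_{j\in\mathcal N_i}c(a_i,a_j).$$

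By (2) and (3), passing to the limit in $J_i(z_i(t+1))\le J_i(\zeta)+\varepsilon$ gives the opposite inequality.

For the third claim, choose $I=[\ell-s,\ell]$ without stationary values and $\varepsilon\le\min\{\kappa,s/m\}$. Then $E$ decreases on $I$, and below $I$ it grows by at most $s$ per step. ∎

We can now characterise global success. The argument is a discrete form of symmetric criticality (Palais, 1979), and it resembles the symmetry arguments for anonymous networks of Angluin (1980).

**Theorem 1.** A goal $\Omega$ has an edge cost that succeeds globally if and only if it contains a constant trajectory. If it does not, then every edge cost admits, on a ring of $2T$ agents and for $\varepsilon=0$, a closed-loop solution with $z(t)=\sigma^tz(0)$ whose references are not synchronised. This holds for all dynamics, weights and orders of the agents.

**Proof.** If $z^\circ\in\Omega$ is constant, take $c(z,z')=\|z-z^\circ\|^2+\|z'-z^\circ\|^2$. The only stationary value is zero, so $E(t)\to0$ by (5) and Lemma 1.

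For the converse, let $\varpi$ rotate the ring by two places. Its two orbits have $T$ vertices each, and no two vertices in one orbit are adjacent. Let $z$ minimise $V^{\mathrm c}$ among the *twisted* configurations, i.e. those with $z_{\varpi(i)}=\sigma z_i$ for all $i$.

Fix $i$ and $\zeta\in\mathcal Y_T$. Replacing $z_{\varpi^k(i)}$ by $\sigma^k\zeta$ for all $k$ gives another twisted configuration. Its cost differs from $V^{\mathrm c}(z)$ by

$$T\sum_{j\in\mathcal N_i}\big(c(\zeta,z_j)-c(z_i,z_j)\big).$$

Hence, every $z_i$ minimises $\sum_{j\in\mathcal N_i}c(\cdot,z_j)$ over $\mathcal Y_T$.

Start from $z$ and $x_i=\chi_i(z_i)$. Then $\sigma z_i$ minimises all three terms in (4), the last one uniquely. By induction, $z(t)=\sigma^tz$. Finally, if $V^{\mathrm c}(z)=0$, then $z_i=z_{\varpi(i)}=\sigma z_i$ is a constant trajectory in $\mathcal M\subset\Omega$. So $V^{\mathrm c}(z(t))$ is a positive constant if $\Omega$ contains no constant trajectory. This proves the second assertion with "not synchronised" read as "not synchronised on a trajectory in $\Omega$". That reading is needed: a twisted configuration may be synchronised, but only on a constant trajectory, which lies outside $\Omega$. ∎

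**Remark 2.** The argument extends to arbitrary pairwise goals. Take any network with individual compact shift-invariant sets of references and continuous shift-invariant costs $c_{ij}\ge0$. Replace every agent by $T$ copies, join all copies of neighbours, and let $\varpi$ permute the copies cyclically. If the scheme drives the cost to zero from every feasible state of this network, the twisted minimiser has zero cost. Thus, there are references with $c_{ij}(\sigma^kz_i,\sigma^lz_j)=0$ for all edges and all $k,l$. The goal then has a solution in which relative phases do not matter.

The deadlocks of Theorem 1 need not be traps. Whether traps can be avoided depends on the following notion.

**Definition 3.** A *phase loop* in $\Omega$ is a continuous map $\gamma:\mathbb R\to\Omega$ with $\gamma(s+1)=\sigma\gamma(s)$. It is *contractible* if the closed curve $\gamma|_{[0,T]}$ is null-homotopic in $\Omega$.

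We first show necessity. The two cases below adapt the ring argument of Markdahl (2021) and the dumbbell construction for reaction–diffusion equations of Matano (1979).

**Lemma 2.** Let $\Omega$ contain no contractible phase loop. Then for every edge cost there is a graph on which $V^{\mathrm c}$ has a local minimiser with positive value, and on which every choice of agents has a trap. The graph is a ring or consists of two cliques joined by an edge.

**Proof.** We construct a graph, a level $b>0$ and a set $\mathcal K\subset\{V^{\mathrm c}\le b\}$ with the following properties:

- $\mathcal K$ is open and closed relative to $\{V^{\mathrm c}\le b\}$;
- $\mathcal K$ contains a point with $V^{\mathrm c}<b$, but no synchronised configuration;
- changing one reference cannot lead from $\mathcal K$ to $\{V^{\mathrm c}\le b\}\setminus\mathcal K$.

This suffices. The minimum of $V^{\mathrm c}$ over $\mathcal K$ is positive and is a local minimum. Choose a non-stationary value $\ell$ between it and $b$, and take $\varepsilon$ so small that Lemma 1(3) applies and $\ell+m\varepsilon\le b$. If $E(t)\le\ell$, then $V^{\mathrm c}(z^i)\le b$ for all $i$ by (5). Hence, $\{z\in\mathcal K,\ E\le\ell\}$ is a trap.

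*Case 1: some component of $\mathcal M$ is shift-invariant.* Join one of its points to its shift by a path of finite length in $\mathcal M$. The shifts of this path form a phase loop $\gamma$, which is not contractible in $\Omega$.

Choose $r>0$ such that all balls of radius $r$ centred in $\mathcal M$ lie in $\Omega$. Choose $b>0$ such that $c(z,z')\le b$ implies $\|z-z'\|<r/4$ and $\operatorname{dist}(z,\mathcal M)<r/4$. On a ring, a configuration with $V^{\mathrm c}\le b$ then defines a closed polygon in $\Omega$, whose homotopy class is locally constant. If two such configurations differ only in one reference, both versions of it and its two neighbours lie in one of the balls. The two polygons are therefore homotopic. Let $\mathcal K$ comprise the configurations whose polygon is not contractible.

Since $\mathcal M\subset\operatorname{int}\mathcal Y_T$, the gradient of $c$ vanishes at its zeros. Thus, $c(z,z')=o(\|z-z'\|)$ uniformly for $z\in\mathcal M$. As $\gamma$ has finite length, the configuration $z_i=\gamma(iT/m)$ satisfies $V^{\mathrm c}<b$ and belongs to $\mathcal K$ for large $m$.

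*Case 2: no component is shift-invariant.* Then $\mathcal M$ has at least two components. Choose disjoint open neighbourhoods of the components, and $\beta>0$ such that $c(z,z')\le\beta$ forces $z$ and $z'$ into the same neighbourhood. Put $b=1+\max c$ and join two cliques of size $n>b/\beta+2$ by an edge.

If $V^{\mathrm c}\le b$, at most $b/\beta$ edges cost more than $\beta$. Two vertices of a clique are joined by $n-2$ edge-disjoint paths of length two, so one of these paths avoids all such edges. Hence, all references of a clique lie in one neighbourhood. Neither a small perturbation nor a change of one reference can alter this neighbourhood. Let $\mathcal K$ comprise the configurations in which the two cliques use different neighbourhoods. Placing the cliques at two points in different components gives $V^{\mathrm c}<b$. ∎

For sufficiency, we first construct a cost on a model space. Let $\mathbb S^3$ be the unit sphere of $\mathbb C^2=\mathbb R^4$, on which $R\theta=e^{2\pi\mathrm i/T}\theta$ acts freely. Let $\Pi$ be the orbit of $(0,1)\in\mathbb C^2$ and let $r(\theta)=\min_{q\in\Pi}\|\theta-q\|$.

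Choose $\bar r>0$ such that the points of $\Pi$ are more than $4\bar r$ apart. Let $\phi$ be a $C^3$ piecewise polynomial function with values in $[0,1]$ that equals $1$ on $[0,\bar r]$ and $0$ on $[2\bar r,\infty)$. Define

$$g(\theta)=\sum_{q\in\Pi}\phi(\|\theta-q\|)\big(\|\theta-q\|^{-1}+\|\theta-q\|^{-1/2}\big),\qquad \Phi(\theta)=\sum_{q\in\Pi}\phi(\|\theta-q\|)\frac{\theta-q}{\|\theta-q\|^3}.$$

With $d=\|\theta-\theta'\|$, $\alpha=9/8$ and parameters $A,r_0>0$, put

$$c_0(\theta,\theta')=d^\alpha\big(A+g(\theta)+g(\theta')\big)+\frac{r_0^2}{6}\,d^{\alpha-2}\langle\Phi(\theta)-\Phi(\theta'),\theta-\theta'\rangle, \tag{6}$$

and $c_0(\theta,\theta)=0$. On $(\mathbb S^3\setminus\Pi)^2$, this function is symmetric, $R$-invariant and semialgebraic. It is $C^2$ off the diagonal, and its gradient is locally $O(d^{\alpha-1})$. Hence, it is $C^1$ with zero gradient on the diagonal.

We use two kinds of variations. The fields $X_a(\theta)=e_a-\theta_a\theta$, where $e_1,\dots,e_4$ are the unit vectors, act on both arguments of $c_0$ at once, and $\mathcal L=\sum_aX_a^2$. Summing second variations over these fields goes back to Lawson and Simons (1973), and it also underlies the results for spheres cited above. Near $q\in\Pi$, the tangent field

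$$\xi(\theta)=\theta-q-\tfrac12r(\theta)^2\theta$$

points away from $q$. It acts on the first argument only.

**Lemma 3.** There are $A,r_0>0$ such that $r_1=\sqrt{13/12}\,r_0<\bar r/2$ and, for all $\theta\ne\theta'$ in $\mathcal X=\{r\ge r_0\}$,

1. $\mathcal Lc_0(\theta,\theta')<0$;
2. $\xi c_0(\theta,\theta')<0$ if $r(\theta)\le r_1$ and $r(\theta)\le r(\theta')$;
3. $c_0(\theta,\theta')>0$.

**Proof.** Write $r=r(\theta)$, $r'=r(\theta')$ and $\underline r=\min\{r,r'\}$. Constants $C$ are independent of $A$ and $r_0$.

*1)* With $\bar\theta=(\theta+\theta')/2$, differentiation gives

$$X_ad=-\bar\theta_ad,\qquad \mathcal Ld^\alpha=(\alpha^2\|\bar\theta\|^2-3\alpha)d^\alpha\le-2d^\alpha. \tag{7}$$

On functions of one argument, $\mathcal L$ is the Laplacian $\Delta$ of $\mathbb S^3$. Near $q\in\Pi$,

$$\Delta r^{-j}=j(j-1)r^{-j-2}+\tfrac14j(4-j)r^{-j}. \tag{8}$$

Using $g\ge0$ and (8) with $j=1$ and $j=1/2$, we obtain

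$$\mathcal L\big(d^\alpha g(\theta)\big)\le d^\alpha\big(\Delta g(\theta)+2\alpha\|\nabla g(\theta)\|\big)\le d^\alpha\big(-\tfrac14r^{-5/2}+Cr^{-2}\big),$$

and likewise for $\theta'$.

Near $q$, we also have $\Delta\Phi=\frac34\Phi$. Indeed, $\Delta r^{-1}=\frac34r^{-1}$ for every position of $q$ on the sphere. The components of $\Phi$ orthogonal to $q$ are derivatives of $r^{-1}$ with respect to $q$, and $\langle\Phi,q\rangle=-\frac12r^{-1}$. Consequently, each $\Psi\in\{\Phi,X_a\Phi,\Delta\Phi\}$ satisfies $\|\Psi\|\le Cr^{-3}$ and $\|\nabla\Psi\|\le Cr^{-4}$.

It follows that $[\Psi]=\Psi(\theta)-\Psi(\theta')$ has norm at most $Cd\,\underline r^{-4}$. For $d\ge\underline r/2$, use the first bound. Otherwise, integrate the second along the short arc from $\theta$ to $\theta'$.

Let $P=d^{\alpha-2}(\theta-\theta')$. The vectors $X_a(\theta-\theta')$ and $X_a^2(\theta-\theta')$ are differences of values of polynomial maps, and thus $O(d)$. By (7), the norms of $P$, $X_aP$ and $\mathcal LP$ are at most $Cd^{\alpha-1}$. Therefore,

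$$\mathcal L\langle[\Phi],P\rangle=\langle[\Delta\Phi],P\rangle+2\sum_a\langle[X_a\Phi],X_aP\rangle+\langle[\Phi],\mathcal LP\rangle\le Cd^\alpha\underline r^{-4}.$$

Since $r_0\le\underline r$, these estimates add up to

$$\mathcal Lc_0\le d^\alpha\big(-2A-\tfrac14\underline r^{-5/2}+C\underline r^{-2}\big).$$

We fix $A$ so large that the bracket is negative for all $\underline r>0$. This choice does not depend on $r_0$.

*2)* Let $q\in\Pi$ be the point nearest to $\theta$. We have $\|\xi\|\le r$ and $\xi r=(1-r^2/4)r$.

Suppose first that $\|\theta'-q\|>\bar r$, so that $d\ge\bar r/2$. Then $\xi g(\theta)\le-(1-r^2/4)/r$. All other terms of $\xi c_0$ remain bounded as $r_0\to0$, because $g=O(r_0^{-1})$ and $\Phi=O(r_0^{-2})$ on $\mathcal X$, and $\xi\Phi(\theta)=O(r_0^{-2})$. Hence, $\xi c_0<0$ for small $r_0$.

Now let $\|\theta'-q\|\le\bar r$. By the law of cosines, $c_0=d^\alpha(A+r^{-1/2}+r'^{-1/2})+G$ with

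$$G=d^\alpha(r^{-1}+r'^{-1})+\frac{r_0^2}{12}\Big(d^\alpha(r^{-3}+r'^{-3})-d^{\alpha-2}(r'^2-r^2)(r^{-3}-r'^{-3})\Big).$$

Put

$$\nu=\frac{r_0^2}{12r^2}\in\Big[\frac1{13},\frac1{12}\Big],\qquad \varrho=\frac{r'}r\ge1,\qquad v=\frac{r'^2-r^2}{d^2}\ge0.$$

Then $\xi d=\big(\frac{1-v}2-\frac{r^2}4\big)d$. Regarding $G$ as a function of $(r,r',d)$, we compute

$$G_1:=r^2d^{-\alpha}\partial_rG=-1-3\nu+\nu\frac{r^2}{d^2}\big(2(1-\varrho^{-3})+3(\varrho^2-1)\big),$$

$$G_2:=rd^{1-\alpha}\partial_dG=\alpha\big(1+\varrho^{-1}+\nu(1+\varrho^{-3})\big)+(2-\alpha)\nu v(1-\varrho^{-3}).$$

Since $0\le2(1-\varrho^{-3})\le3(\varrho^2-1)$,

$$-\tfrac54\le G_1\le-1-3\nu+6\nu v,\qquad \alpha(1+\nu)\le G_2\le2\alpha(1+\nu)+\nu v.$$

Thus,

$$\begin{aligned}rd^{-\alpha}\xi G&=\Big(1-\frac{r^2}4\Big)G_1+\Big(\frac{1-v}2-\frac{r^2}4\Big)G_2\\&\le\frac{1-15\nu}8+\frac v2\big(13\nu-\alpha(1+\nu)\big)+\frac5{16}r^2\le-\frac1{52}+\frac5{16}r^2.\end{aligned}$$

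The remaining part of $c_0$ has $\xi$-derivative at most $d^\alpha(A+2r^{-1/2})$. Again, $\xi c_0<0$ for small $r_0$.

*3)* The function $c_0$ attains its minimum on $\mathcal X^2$. An off-diagonal minimiser would contradict 1) if both points are interior to $\mathcal X$, and 2) otherwise. So the minimum is attained only on the diagonal, where $c_0=0$. ∎

Next, we place the model space inside the goal.

**Lemma 4.** Let $pT\ge7$ and let $\Omega$ contain a contractible phase loop. Then there is a polynomial embedding $F:\mathbb S^3\to\mathbb R^{pT}$ with $F\circ R=\sigma\circ F$ and $F(\mathcal X)\subset\Omega$.

**Proof.** The $T$ discs

$$\mathcal D_k=\{(a,b)\in\mathbb S^3\mid b\in\mathbb R_{\ge0}\,e^{(2k+1)\pi\mathrm i/T}\}$$

share the boundary circle $b=0$. On this circle, put $F_0(e^{2\pi\mathrm is/T},0)=\gamma(s)$, where $\gamma$ is the given loop. Since $\gamma$ is contractible, $F_0$ extends continuously over $\mathcal D_0$. It then extends over $\mathcal D_k=R^k\mathcal D_0$ by equivariance.

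The discs cut $\mathbb S^3$ into $T$ lens-shaped cells, each with one point of $\Pi$ at its centre. Projecting from these centres along great circles retracts $\mathbb S^3\setminus\Pi$ equivariantly onto the union of the discs. This gives a continuous equivariant map $F_0:\mathcal X\to\Omega$.

For a polynomial map $P:\mathbb R^4\to\mathbb R^{pT}$ of degree at most $n$, the average $\bar P=\frac1T\sum_{k=0}^{T-1}\sigma^{-k}\circ P\circ R^k$ is equivariant. By Weierstrass approximation, $\bar P(\mathcal X)\subset\Omega$ for a non-empty open set of $P$ if $n$ is large. For $n\ge4T$, values and first derivatives of $P$ can be prescribed at any $2T$ distinct points. Hence, the following linear functions of $P$ have the stated constant ranks:

- $\bar P(\theta)-\bar P(\theta')$, for $\theta,\theta'$ in different orbits, has rank $pT>6$;
- $\mathrm D\bar P(\theta)e$, for a unit tangent vector $e$, has rank $pT>5$;
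- $\bar P(R^k\theta)-\bar P(\theta)=(\sigma^k-I)\bar P(\theta)$, for $0<k<T$, has rank $p(T-\gcd(k,T))\ge pT/2>3$.

The parameters $(\theta,\theta')$, $(\theta,e)$ and $\theta$ range over manifolds of dimensions $6$, $5$ and $3$. In each case, the pairs of $P$ and a parameter at which the function vanishes form a manifold of smaller dimension than the space of all $P$. Its projection to that space is a null set. So $\bar P$ is an injective immersion of $\mathbb S^3$ for almost every $P$. ∎

We now extend the model cost to all admissible references without creating local minima.

**Lemma 5.** Under the hypotheses of Lemma 4, there is an edge cost for $\Omega$ such that, on every network, every local minimiser of $V^{\mathrm c}$ on $\mathcal Y_T^m$ has value zero.

**Proof.** In a tubular neighbourhood of $F(\mathbb S^3)$, write the nearest point of $F(\mathbb S^3)$ to $z$ as $F(\Theta(z))$. The map $\Theta$ is smooth, semialgebraic and equivariant. With $(\cdot)_+=\max\{\cdot,0\}$, put

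$$D(z)=\|z-F(\Theta(z))\|^2+\big(r_1-r(\Theta(z))\big)_+^3,\qquad \mathcal M=\{D=0\}.$$

For small $s>0$, the set $\{D\le s\}$ is compact and lies in $\Omega$. On it, $r\circ\Theta>r_0$ and $D$ is $C^2$. Moreover, $\nabla D\ne0$ where $0<D\le s$: move towards $F(\Theta(z))$ or, if $z$ equals this point, along $\xi$.

Let $U=s^3-(s-D)^3$ on $\{D\le s\}$ and $U=s^3$ elsewhere. This function is $C^2$, and on $\{D\le s\}$ its Euclidean Laplacian is

$$\Delta U=3(s-D)^2\Delta D-6(s-D)\|\nabla D\|^2.$$

Thus, there is $s'\in(0,s)$ with $\Delta U\le0$ outside $\{D\le s'\}$. Let $\psi$ be a $C^1$ piecewise polynomial function of $D$ with values in $[0,1]$, equal to $1$ on $\{D\le s'/2\}$ and to $0$ outside $\{D<s'\}$. Fix $z^\circ\in\mathcal M$ and let

$$w(z)=\sum_{k=0}^{T-1}\|z-\sigma^kz^\circ\|^{-pT},$$

which satisfies $\Delta w>0$ outside $\mathcal M$. With $K>0$ and $H=KU-(1-\psi)w$, define

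$$c(z,z')=\psi(z)\psi(z')\,c_0(\Theta(z),\Theta(z'))+H(z)+H(z'). \tag{9}$$

Products with a vanishing cut-off factor are read as zero. Choose $K$ so large that $H>0$ outside $\mathcal M$, and that $\langle\nabla_zc(z,z'),\nabla U(z)\rangle>0$ for all $z'\in\mathcal Y_T$ and all $z$ in the compact shell $\{s'/2\le D\le s'\}$. By Lemma 3(3), $c$ is an edge cost.

Let $z$ be a local minimiser of $V^{\mathrm c}$. By the choice of $K$, no $z_i$ lies in the shell. Suppose that $z_i$ lies outside $\{D\le s'\}$. There, $V^{\mathrm c}$ depends on $z_i$ only through $|\mathcal N_i|H(z_i)$. Since $\Delta H<0$, the point $z_i$ must lie on the boundary of $\mathcal Y_T$. But then $-\nabla H(z_i)=\nabla w(z_i)$ is a positive multiple of $\bar z-z_i$, where $\bar z\in\operatorname{int}\mathcal Y_T$ is a convex combination of the points $\sigma^kz^\circ$. This is a feasible descent direction, a contradiction.

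Hence, all $z_i$ lie in $\{D<s'/2\}$. With $\theta_i=\Theta(z_i)$, the cost near $z$ is

$$V^{\mathrm c}=\sum_{\{i,j\}\in\mathcal E}c_0(\theta_i,\theta_j)+K\sum_{i\in\mathcal V}|\mathcal N_i|U(z_i).$$

Moving $z_i$ towards $F(\theta_i)$ keeps $\theta_i$ fixed and lowers $U$, so $z_i=F(\theta_i)$. Suppose that the $\theta_i$ are not all equal, and let $\theta$ be one of them with minimal $r$.

If $r(\theta)\le r_1$, then by connectedness some agent at $\theta$ has a neighbour elsewhere. Move this agent along $\xi$. Its term $U$ does not increase, its edges to agents at $\theta$ have zero derivative, and its other edges have negative derivative by Lemma 3(2). This contradicts minimality.

If $r(\theta)>r_1$, apply the flow of $X_a$ to all $\theta_i$. For small times, the terms $U$ and the edges with coinciding endpoints remain zero. By Lemma 3(1), the second derivatives of $V^{\mathrm c}$ along the four flows have a negative sum. This also contradicts minimality.

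So all $z_i$ coincide. The first sum then has zero gradient, whence $\nabla U(z_i)=0$, $z_i\in\mathcal M$ and $V^{\mathrm c}(z)=0$. ∎

It remains to pass from the cost to the closed loop. A move that lowers $V^{\mathrm c}$ may raise the tracking cost by more, so the agents must hold the new references until their states have caught up.

**Lemma 6.** If, on every network, every local minimiser of $V^{\mathrm c}$ on $\mathcal Y_T^m$ has value zero, then the edge cost succeeds almost surely.

**Proof.** Fix a network and $\eta>0$. After decreasing $\eta$, it is not a stationary value, and $\{E\le\eta\}$ is invariant for all small $\varepsilon>0$ by Lemma 1. Fix such an $\varepsilon$.

We show that from any feasible state with $E>\eta$, the value $E$ falls by a fixed amount within a fixed number of steps, with probability bounded below. Since $E$ is bounded on feasible states, $\{E\le\eta\}$ is then reached within a fixed time with probability bounded below. It is therefore reached almost surely.

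Let $s\in(0,\min\{1,\eta/2\})$ satisfy $s+4s^2\le\rho$; it is restricted further below. If $W(t)\ge s$, a step in which all agents propose the minimiser lowers $E$ by at least $(1-\lambda)s$.

Otherwise, $z=z(t)$ lies in the compact set $\{V^{\mathrm c}\ge\eta/2\}$. On this set, the function

$$z\mapsto\inf\{V^{\mathrm c}(\zeta)\mid\zeta\in\mathcal Y_T^m,\ \|\zeta-z\|<s\}-V^{\mathrm c}(z)$$

is upper semicontinuous and negative. It is thus less than $-3\beta$ for some $\beta>0$. Since $V^{\mathrm c}$ is Lipschitz and shift-invariant and $\mathcal Y_T$ is a convex body, the set

$$\{\zeta\in\mathcal Y_T^m\mid\|\zeta-\sigma z\|<2s,\ V^{\mathrm c}(\zeta)\le V^{\mathrm c}(z)-2\beta\}$$

has volume bounded below, uniformly in $z$.

Consider the following event over $n$ steps. In the first step, the agents propose the components of a point $\zeta$ in this set. In the later steps, they propose their shifted references. As soon as one proposal is rejected, all remaining proposals are minimisers instead. Drawing the uniform points in advance shows that the probability of this event is at least $3^{-mn}$ times the relative volume of the set.

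Up to and including the first rejection, the value $E^i$ that a proposal would produce, plus its penalty term in (4), is at most $E(t)+Cs$. This follows from (2), (3) and the Lipschitz continuity of $V^{\mathrm c}$, with $C$ independent of $s$, $n$ and the state. Choose $s$ with $Cs\le\varepsilon/2$.

If a proposal is rejected, the minimiser is better by more than $\varepsilon$. Then $E^i\le E(t)-\varepsilon/2$, and the value does not increase afterwards. If none is rejected, then

$$E(t+n)\le V^{\mathrm c}(z)-2\beta+\lambda^{n-1}mL\rho\le E(t)-\beta$$

for a sufficiently large fixed $n$. ∎

We arrive at the main result.

**Theorem 2.** Let Assumptions 1 and 2 hold and let $pT\ge7$. For a goal $\Omega$, the following are equivalent:

1. $\Omega$ contains a contractible phase loop.
2. For some edge cost, every local minimiser of $V^{\mathrm c}$ on every network has value zero.
3. Some edge cost succeeds almost surely.

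If the first condition fails, then every edge cost has a trap on some network. This last statement holds for all $p\ge1$ and $T\ge2$.

**Proof.** Lemma 5 gives $1\Rightarrow2$, and Lemma 6 gives $2\Rightarrow3$. Lemma 2 gives the last statement, and with it $3\Rightarrow1$. ∎

**Remark 3.** The condition $pT\ge7$ can always be met by giving each agent virtual subsystems $x^+=u$, $y=x$ with box constraints. This multiplies $\mathcal Y_T$ by a cube and $\Omega$ by its interior, which does not affect the first condition. Moreover, once $E$ is below every positive stationary value, switching to $\varepsilon=0$ yields $E(t)\to0$ by Lemma 1.

## 5. Example: Patrolling and encircling

The simplest goal is to keep moving, i.e. $\Omega$ comprises the non-constant references in $\operatorname{int}\mathcal Y_T$. For $pT\ge7$, this is an open convex set minus a subspace of codimension $p(T-1)>3$, and hence simply connected. Motion can therefore be enforced almost surely, but not globally.

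For patrolling, let $B_1,\dots,B_k\subset\mathbb R^p$, $2\le k\le T$, be disjoint bounded open sites. Let $\Omega_{\mathrm{pat}}$ comprise the references in $\operatorname{int}\mathcal Y_T$ that take a value in every site.

**Proposition 1.** Let $p\ge2$, and let there be points $b_j\in B_j$ such that all references with values in $\{b_1,\dots,b_k\}$ lie in $\operatorname{int}\mathcal Y_T$. Then $\Omega_{\mathrm{pat}}$ has an edge cost that succeeds almost surely if and only if $T\ge k+2$.

**Proof.** Let $\mathcal H$ be the space of $k$-tuples $(\mu_1,\dots,\mu_k)$ of probability vectors on $\{0,\dots,T-1\}$ with disjoint supports. It is a $(T-k)$-dimensional, $(T-k-1)$-connected cell complex (Bárány et al., 1981; see Blagojević and Ziegler, 2017, Thm. 3.4). The shift acts on it without fixed points, since $k\ge2$. The formulas

$$\mu_j(\tau)\propto\operatorname{dist}\big(z(\tau),\mathbb R^p\setminus B_j\big),\qquad z(\tau)=b_1+\sum_{j}\min\{1,T\mu_j(\tau)\}(b_j-b_1)$$

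define continuous equivariant maps $\Omega_{\mathrm{pat}}\to\mathcal H$ and $\mathcal H\to\Omega_{\mathrm{pat}}$. Hence, one space has a contractible phase loop if and only if the other does.

If $T\ge k+2$, then $\mathcal H$ is simply connected and $pT\ge8$, so Theorem 2 applies. If $T\le k+1$, then $\mathcal H$ is a graph. A contractible phase loop would lift to a closed loop $\tilde\gamma$ in the universal covering tree of its component. The lift of $\sigma$ that maps $\tilde\gamma(0)$ to $\tilde\gamma(1)$ would have a finite orbit, and would fix the centre of the subtree spanned by this orbit. Then $\sigma$ would have a fixed point in $\mathcal H$, which is impossible. ∎

For instance, take the planar double integrators of Köhler et al. (2023), with $T=10$ and the positions as outputs. The hypothesis holds if $\|b_j\|_\infty<1/4$ for all $j$. A synchronous patrol of eight such sites can be enforced almost surely on all networks, but one of nine cannot.

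**Remark 4.** If $T=k+2$ is an odd prime, the shift acts freely on the two-dimensional complex $\mathcal H$. There is no equivariant map from a 2-connected space to such a complex (Dold, 1983), and $\mathbb S^2$ has no free action of odd order. Thus, $\Omega_{\mathrm{pat}}$ contains no shift-invariant sphere of dimension two or more. The holes in the model space cannot be dispensed with.

Finally, let $p=2$. Let $\Omega_{\mathrm{enc}}$ comprise the references in $\operatorname{int}\mathcal Y_T$ whose closed polygon avoids an obstacle at the origin and winds around it once.

**Proposition 2.** If $\Omega_{\mathrm{enc}}$ is non-empty, every edge cost for it has a trap on some network, whatever the period.

**Proof.** Let $\gamma$ be a phase loop, and let $\vartheta(s,\tau)$ be a continuous polar angle of the polygon of $\gamma(s)$ at time $\tau\in\mathbb R$. Then, for some integer $n$,

$$\vartheta(s,\tau+T)=\vartheta(s,\tau)+2\pi,\qquad \vartheta(s+1,\tau)=\vartheta(s,\tau+1)+2\pi n.$$

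Hence, $\vartheta(T,0)-\vartheta(0,0)=2\pi(1+nT)\ne0$. The map $z\mapsto z(0)$ thus sends $\gamma$ to a non-contractible loop in $\mathbb R^2\setminus\{0\}$. So $\gamma$ is not contractible, and Lemma 2 applies. ∎

## 6. Conclusion

We have determined which open synchronisation goals the sequential scheme can enforce on all networks with one shift-invariant, continuously differentiable, semialgebraic edge cost. Success from every feasible state is possible exactly if the goal allows the outputs to stand still. For $pT\ge7$ and a random choice among nearly optimal references, the exact condition for almost sure success to prescribed accuracy is a contractible phase loop.

The result concerns existence. The admissible tolerance depends on the network, and we give no useful bound on the convergence time. The gradient of the cost (9) is not Lipschitz, and we do not know whether a Lipschitz gradient can always be achieved.
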